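# Mixing Times of Gibbs Sampling with Deterministic Dependencies in $\mathcal{ALH}^-$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gries and Möller showed that Gibbs sampling converges to the correct probabilities if the deterministic part of a knowledge base is written in $\mathcal{ALH}^-$. We determine how fast it converges, from the worst initial state, for a fixed TBox and $n$ individuals. If the only weights are bounded weights on concept assertions, their sampler needs $O(\log n)$, $e^{\Theta(n)}$ or $e^{\Theta(n^2)}$ sweeps. The first case holds exactly when no two domain or range concepts of satisfiable roles are disjoint. We then bound what better samplers can achieve. With universal two-variable weighted axioms and no assertions, resampling one individual at a time takes $n^{O(1)}$, $n^{\Theta(\log n)}$, $e^{\Theta(n)}$ or $e^{\Theta(n^2)}$ sweeps. All four cases occur without any weights. In the last three, the lower bound extends to every sampler whose steps preserve the distribution and change the concepts of boundedly many individuals. Finally, functional roles preserve correctness but break both classifications: they yield mixing time $e^{\Theta(n^\alpha)}$ for every rational $\alpha\in(0,1)$.

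## 1 Introduction

Strict axioms can disconnect the state space of a Gibbs sampler, and large weights in their place can make it very slow [2]. Gries and Möller [1] identified a Description Logic (DL), $\mathcal{ALH}^-$, whose axioms leave the state space connected. Their algorithm skips atoms whose values are forced, from which they infer a significant gain in efficiency. They give no bound on the convergence time, and they name functional roles as a desirable extension.

Existing results do not determine this time. De Sa et al. [3] prove rapid mixing for bounded weights and bounded hierarchy width, but a single domain restriction already makes that width unbounded. They also give a voting model with exponential mixing time. Blocked samplers for Markov logic are proposed in [4]. Polynomial and exponential regimes are known for mean-field spin systems such as the Potts model [5]. There, however, interactions are divided by $n$, which is not the case in Markov logic. Tousinejad and Koponen [6] describe the unscaled distribution for one unary and one binary predicate by a quadratic function, and find that a degenerate maximum produces a minority of $\Theta(\log n)$ individuals. Their results concern the distribution rather than the sampler.

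In this paper, we classify the possible mixing times (Table 1). In the first setting, disjointness between domain or range concepts of satisfiable roles always makes the algorithm of [1] exponentially slow. Resampling all atoms of an individual together repairs some of these cases. We show that this sampler has exactly four possible speeds, and that no local sampler belongs to a faster class. The quasi-polynomial speed arises when minorities of logarithmic size compete. We are not aware of an earlier classification of this kind.

**Table 1.** Mixing times for a fixed TBox and $n$ individuals

| Deterministic part | Weighted part | Resampled per step | Sweeps |
|---|---|---|---|
| $\mathcal{ALH}^-$ | bounded concept assertions | one atom | always $O(\log n)$, $e^{\Theta(n)}$ or $e^{\Theta(n^2)}$ |
| $\mathcal{ALH}^-$ | universal two-variable axioms | one individual | always $n^{O(1)}$, $n^{\Theta(\log n)}$, $e^{\Theta(n)}$ or $e^{\Theta(n^2)}$ |
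| $\mathcal{ALH}^-$ with functional roles | none | either | $e^{\Theta(n^\alpha)}$ occurs for each rational $\alpha\in(0,1)$ |

In Sect. 2, we define the samplers and collect the tools. In Sect. 3, mixing times are reduced to a function of the numbers of individuals of each type. Sect. 4 treats the resampling of individuals, Sect. 5 the algorithm of [1], and Sect. 6 functional roles. We conclude in Sect. 7.

## 2 Preliminaries

### 2.1 Markov DL Knowledge Bases

Following [1], a knowledge base consists of deterministic axioms $\mathcal T_{det}$, weighted axioms $\mathcal T_w$ and weighted assertions $\mathcal A_w$. Except in Sect. 6, $\mathcal T_{det}$ is in $\mathcal{ALH}^-$. That is, its axioms have the forms
$$A\sqsubseteq B,\qquad A\sqsubseteq\neg B,\qquad R\sqsubseteq S,\qquad \exists R.\top\sqsubseteq A,\qquad \top\sqsubseteq\forall R.A,$$
and the inclusions have no cycles.

The individuals are $1,\dots,n$. A *model* is an assignment to all atoms $A(i)$ and $R(i,j)$ that satisfies $\mathcal T_{det}$. Its probability $\pi(\omega)$ is proportional to the exponential of the total weight of the ground clauses it satisfies.

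**Definition 1.** *$\mathcal T_w$ is* pairwise *if it is given by finitely many universal clauses with at most two variables and no constants, each with a fixed real weight per grounding. $\mathcal A_w$ is* bounded *if it consists of at most one assertion $w\,A(i)$ per concept atom, with $|w|$ bounded by a constant.*

Pairwise axioms include $R\sqsubseteq S$, $C\sqsubseteq C'$ and $C\sqsubseteq\forall R.C'$, where $C,C'$ are Boolean combinations of concept names. Throughout, $\mathcal T_w$ is pairwise, $\mathcal A_w$ is bounded, the TBox is fixed and $n\to\infty$. In particular, $\pi(\omega)\ge e^{-O(n^2)}$ for every model $\omega$.

We use an observation from the regularity proof in [1]. The atoms mentioning $i$ can be *erased* one at a time without leaving the set of models: first the role atoms, then the concept atoms, always beginning with the most specific name. Hence two models that differ only in atoms mentioning $i$ are joined by $O(n)$ single flips.

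### 2.2 Samplers and Mixing Times

A Gibbs step redraws a block of atoms from $\pi$, conditioned on all other atoms. A *sweep* performs one step per block, in an arbitrary fixed order.

- In the *atom sampler*, the blocks are single atoms. This is the chain of [1]. An atom is *blocked* if flipping it would violate $\mathcal T_{det}$, and skipping blocked atoms does not alter the chain.
- In the *individual sampler*, block $i$ consists of all atoms mentioning $i$.

The *mixing times* $t_{at}$ and $t_{ind}$ are the least positive numbers of sweeps after which the respective chain is within total variation distance $1/4$ of $\pi$, from every initial model.

**Definition 2.** *An* $r$-local sampler *is a sequence of transition matrices on the models, each of which preserves $\pi$ and, in any one transition, changes the concept atoms of at most $r$ individuals. Its mixing time is counted in steps.*

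Such a sampler may change any number of role atoms at once. Both samplers above are $1$-local.

*Example 1.* Let $\mathcal T_{det}=\{\exists R.\top\sqsubseteq A,\ \exists S.\top\sqsubseteq B,\ A\sqsubseteq\neg B\}$, without weights. This is a strict analogue of the voting model in [3]. We have $\pi(A(1))=2^n/(2^{n+1}+1)\approx1/2$. While $A(1)$ holds, the atom sampler redraws all $R(1,j)$ as fair coins, so it finds $A(1)$ blocked with probability $1-2^{-n}$. On the other hand, atoms with different first arguments are independent under $\pi$, so $t_{ind}=1$.

We need a standard bottleneck bound (cf. [7]).

**Lemma 1.** *Let $V,V'$ be disjoint sets of models, and suppose that every step leaving $V$ or $V'$ ends in a set $\partial$. Then a sampler whose steps preserve $\pi$ needs at least $\min(\pi(V),\pi(V'))/(4\pi(\partial))$ steps to mix.*

*Proof.* Started from $\pi(\cdot\mid V)$, the chain has law at most $\pi/\pi(V)$ at all times. After fewer steps than stated, it is therefore in $V$ with probability above $3/4$. If it has mixed, then $\pi(V)>1/2$. The same holds for $V'$, a contradiction. □

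The next lemma combines the flow method [8] with the projection argument of Gaitonde and Mossel [9].

**Lemma 2.** *Consider a Gibbs sampler with $s$ blocks. Let $X_0,\dots,X_m$ be random models such that consecutive ones agree outside some block, each has law at most $\rho\pi$, and $(X_0,X_m)$ has law at least $(\pi\otimes\pi)/\kappa$. Then the sampler mixes in $O(\kappa\rho m^2s^2n^2)$ sweeps.*

*Proof.* The step for block $b$ is an orthogonal projection $P_b$ in $L^2(\pi)$. Let $f$ have mean $0$, and put $g=\sum_b(f-P_bf)^2$. If $\omega,\omega'$ agree outside $b$, then $P_bf(\omega)=P_bf(\omega')$, so $(f(\omega)-f(\omega'))^2\le2g(\omega)+2g(\omega')$. By Cauchy–Schwarz,
$$\|f\|^2\le\tfrac\kappa2\,\mathbb E(f(X_0)-f(X_m))^2\le2\kappa\rho m^2\,\mathbb E_\pi g .$$
Let $f=f_0,f_1,\dots,f_s$ arise by applying the projections of the sweep operator in turn. If $f_l=P_bf_{l-1}$, then
$$\|f-P_bf\|^2\le\|f-f_l\|^2\le s\sum_j\|f_{j-1}-f_j\|^2=s(\|f\|^2-\|f_s\|^2).$$
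Thus a sweep multiplies $\|f\|^2$ by at most $1-1/(2\kappa\rho m^2s^2)$. Apply this to $f=1_V-\pi(V)$ for any set $V$, and use $\max|f|\le e^{O(n^2)}\|f\|$. □

We also use two facts from geometry. *Hoffman's bound* [10] says that a point violating a fixed solvable system of linear equations and weak inequalities by at most $\eta$ is within distance $O(\eta)$ of a solution. Further, a closed semialgebraic set has finitely many components, each of them closed and path-connected [11].

## 3 Count Vectors

### 3.1 Summing out the Roles

Assume for now that $\mathcal A_w$ is empty. A *type* is a set of concept names that is closed under the concept inclusions and violates no disjointness axiom. Number the types $1,\dots,q$. The *count vector* $k$ of a model lists how many individuals have each type.

Given the types $\tau_1,\dots,\tau_n$, the role atoms of different sets $\{i,j\}$ are independent, and they may always all be false. As in lifted inference [12], we sum them out. This leaves the weight $\exp(\sum_ih^0_{\tau_i}+\sum_{i<j}J_{\tau_i\tau_j})$ with a real symmetric matrix $J$. Hence a step of the individual sampler costs only $O(n)$ operations: draw the type, then the role atoms pair by pair.

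Put $h_a=h^0_a-J_{aa}/2$, $Q(x)=\frac12x^TJx$ and $H(x)=h\cdot x-\sum_ax_a\log x_a$. The probability of $k$ is proportional to $e^{F(k)}$, where
$$F(k)=Q(k)+h\cdot k+\log\frac{n!}{k_1!\cdots k_q!}=n^2Q(k/n)+nH(k/n)+O(\log n).\tag{1}$$
A *move* transfers one individual from a type $a$ to a type $b$. With unit vectors $e_a,e_b$, its effect is
$$F(k-e_a+e_b)-F(k)=(Jk)_b-(Jk)_a+\log\frac{k_a}{k_b+1}+O(1).\tag{2}$$

An *$r$-path* is a sequence of count vectors in which neighbours differ by at most $r$ moves, and a *path* is a $1$-path. The *loss* of a path starting at $k$ is $F(k)$ minus the least value of $F$ on it. Let $\Delta\subset\mathbb R^q$ be the probability simplex. By rounding, every curve in $n\Delta$ can be followed at bounded distance by a path that uses only the types occurring on the curve.

### 3.2 Depth and Mixing Time

The following quantity is familiar from simulated annealing [13, 14].

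**Definition 3.** *The* depth *is*
$$D_r=\max_{k,k'}\ \min_{\gamma}\ \max_{z\in\gamma}\ \big[\min(F(k),F(k'))-F(z)\big],$$
*where $\gamma$ ranges over the $r$-paths from $k$ to $k'$. We write $D=D_1$. The constant $c\ge0$ is defined by the same formula, with suprema and infima, for $Q$ and continuous curves in $\Delta$.*

Clearly $D\ge D_r$. Since $Q$ is Lipschitz and $H$ is bounded on $\Delta$, rounding curves and interpolating paths gives, for each fixed $r$,
$$D_r=cn^2+O(n).\tag{3}$$

**Lemma 3.** *Let $\mathcal A_w$ be empty.*

*(a) Every $r$-local sampler needs at least $e^{D_r}n^{-O(1)}$ steps.*

*(b) $t_{ind}\le e^Dn^{O(1)}$.*

*(c) $t_{at}=e^{cn^2+O(n)}$, and this remains true if a bounded $\mathcal A_w$ is added.*

*Proof.* (a) Let $k,k'$ attain $D_r>0$, and put $\ell=\min(F(k),F(k'))-D_r$. With respect to $r$-paths, they lie in different components of $\{F>\ell\}$. Apply Lemma 1 to these components and $\partial=\{F\le\ell\}$. There are at most $(n+1)^q$ count vectors.

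(b) We construct the random models of Lemma 2. Let $k^*$ maximize $F$. For each $k$, fix a simple path to $k^*$ with loss at most $D$, padded to length $(n+1)^q$.

Draw a model from $\pi$ and follow the path of its count vector. To carry out a move from $a$ to $b$, choose an individual of type $a$ uniformly, give it type $b$, and redraw its role atoms given the types. Conditioned on the initial vector $k$, each model on the way has law $\pi(\cdot\mid z)$ for a vector $z$ with $F(z)\ge F(k)-D$. Its unconditional law is thus at most $(n+1)^qe^D\pi$.

Do this twice independently. It remains to join the two final models, whose type assignments $\tau,\tau'$ are independent and uniform with count vector $k^*$. Choose uniformly a permutation of the individuals that carries $\tau$ to $\tau'$. It is independent of $\tau$. Write it as a product of $n$ transpositions, some possibly trivial, and perform each by two type changes, again redrawing role atoms.

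After each transposition the law is $\pi(\cdot\mid k^*)\le(n+1)^q\pi$. Halfway through a given transposition, one individual has changed from $a$ to $b$, where $k^*_a,k^*_b>0$. By (2) and the maximality of $k^*$, we have $(Jk^*)_b-(Jk^*)_a\ge-\log n-O(1)$. So the weight of the type assignment has dropped by a factor of at most $O(n)$. Each such assignment has at most $q$ predecessors, so the law is at most $n^{O(1)}\pi$.

Finally, overwrite the role atoms with those of the second model, one individual at a time. The law remains $\pi(\cdot\mid k^*)$. Lemma 2 now applies with $\kappa=1$.

(c) Refine each step in (b) into $O(n)$ flips, by erasing and rebuilding the atoms of the individual concerned. Each new model can come from at most $e^{O(n)}$ old ones, whose probabilities are within a factor $e^{O(n)}$ of its own. So $\rho$ grows by a factor $e^{O(n)}$, and (3) gives the upper bound. The lower bound follows from (a). A bounded $\mathcal A_w$ changes all probabilities by factors $e^{O(n)}$, which affects the bounds of Lemmas 1 and 2 only by such factors. □

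## 4 Gibbs Sampling of Individuals

**Theorem 1.** *Let $\mathcal T_{det}$ be in $\mathcal{ALH}^-$, let $\mathcal T_w$ be pairwise, and let $\mathcal A_w$ be empty. Then $t_{ind}$ is exactly one of*
$$n^{O(1)},\qquad n^{\Theta(\log n)},\qquad e^{\Theta(n)},\qquad e^{cn^2+O(n)}\ \text{ with }c>0 .$$
*In the last three cases, for each fixed $r$, every $r$-local sampler needs $n^{\Omega(\log n)}$, $e^{\Omega(n)}$ and $e^{cn^2-O(n)}$ steps, respectively. All four cases occur with $\mathcal T_w$ empty.*

The main task is to exclude all other growth rates of $D$. We first describe $F$ near the points at which a chain can be trapped.

### 4.1 Critical Points

Let $x\in\Delta$ have support $I_0$, put $\lambda=x^TJx$, and suppose that $(Jx)_b\le\lambda$ for all $b$. Then $I_1=\{b:(Jx)_b=\lambda\}$ contains $I_0$. Define
$$\begin{aligned}\mathcal C&=\{y:\textstyle\sum_ay_a=0,\ \operatorname{supp}y\subseteq I_1,\ y_b\ge0\text{ for }b\notin I_0\},\\ \mathcal N&=\{d:\textstyle\sum_ad_a=0,\ \operatorname{supp}d\subseteq I_0,\ Jd\text{ is constant on }I_1\}.\end{aligned}$$
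For $d\in\mathcal N$, this constant is $x^TJd=\lambda\sum_ad_a=0$. We call $x$ *critical* if, in addition, $\nabla H(x)\cdot d=0$ for all $d\in\mathcal N$. Gradients of $H$ are taken in the coordinates $I_0$. Put
$$\mu(y)=\sum_{b\notin I_0}y_b,\qquad G(y)=Q(y)+\mu(y),\qquad L=\log n-\log\log n .$$
Both $\mathcal C$ and $G|_{\mathcal C}$ are invariant under translation by $\mathcal N$.

**Lemma 4.** *Let $x$ be critical. Consider count vectors $k=nx+d+Ly$, where $y$ lies in a fixed bounded subset of $\mathcal C$, $d\in\mathcal N$, and $|d|/n$ is below a sufficiently small constant. Then*
$$F(k)=n^2Q(x)+nH(x+d/n)+L^2G(y)+O(L),$$
*and $H(x+d/n)\le H(x)-|d|^2/(2n^2)$.*

*Proof.* We have $Jx=\lambda$ and $Jd=0$ on $I_1$, so $Q(k)=n^2Q(x)+L^2Q(y)$. In $nH(k/n)$, the shift by $Ly$ changes each term from $I_0$ by $O(L)$. A coordinate $b\notin I_0$ contributes $Ly_b(\log n-\log L)+O(L)=L^2y_b+O(L)$. Now use (1). The inequality holds because $x$ is critical and the Hessian of $H$ is at most minus the identity. □

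With $\log n$ in place of $L$, the error would be of order $\log n\log\log n$, which is too large for a polynomial bound on the mixing time.

### 4.2 Two Gaps in the Depth

**Lemma 5.** *Fix $r$.*

*(a) If $D/\log n$ is unbounded, then $D_r=\Omega(\log^2n)$.*

*(b) If $D/\log^2n$ is unbounded, then $D_r=\Omega(n)$.*

*Both conclusions hold for all large $n$.*

*Proof.* Restrict $n$ to a sequence along which the ratio in question tends to infinity. In Steps 1 to 3, we pass to subsequences freely.

Take two vectors attaining $D$. As in Lemma 3(a), they lie in different components of $\{F>\ell\}$. Let $k,k'$ maximize $F$ on these components. Then:

$(*)$ *A path from $k$ with loss less than $D$ never exceeds $F(k)$, and never meets such a path from $k'$.*

The same holds with $k$ and $k'$ exchanged.

*Step 1: $k/n$ tends to a critical point.* We may assume that the support $I$ of $k$ does not depend on $n$. No move increases $F$ at $k$, so (2), applied in both directions, gives
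$$(Jk)_a-\log k_a=(Jk)_b-\log k_b+O(1)\qquad(a,b\in I).\tag{4}$$
Let $\mathcal P$ be the polytope of all $p\in\Delta$ supported in $I$ for which $Jp$ is constant on $I$. By (4), it contains every limit point of $k/n$. Hoffman's bound yields $k=np+u$ with $p\in\mathcal P$ and $|u|=O(\log n)$. For $p,p'\in\mathcal P$, both constants equal $p^TJp'$. Hence $J(p-p')=0$ on $I$.

Let $x$ maximize $H$ on $\mathcal P$. Since $-t\log t$ has infinite slope at $0$, the support $I_0$ of $x$ contains the support of every point of $\mathcal P$. If $d$ has sum $0$, is supported in $I_0$, and satisfies $Jd=0$ on $I$, then $x\pm\varepsilon d\in\mathcal P$ for small $\varepsilon$. Hence $\nabla H(x)\cdot d=0$ for all such $d$, including $d=p-x$.

The point $z=nx+u$ agrees with $k$ outside $I_0$, so it lies in $n\Delta$ for large $n$. On the segment from $k$ to $z$, the value of $Q$ and the $I$-coordinates of its gradient are constant. Moreover,
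$$H(k/n)-H(z/n)\le\nabla H(z/n)\cdot(p-x)-\tfrac12|p-x|^2=O\!\left(\tfrac{\log n}n\right)-\tfrac12|p-x|^2 .$$
By (4), rounding the segment changes $Q$ by $O(\log n)$. It changes the term $nH(\cdot/n)$ by $O(\log n)$ as well. Since $H$ is concave, the resulting path has loss $O(\log n)$. At its end it has gained at least $\frac n2|p-x|^2-O(\log n)$.

By $(*)$, we get $p\to x$, and so $k/n\to x$. Dividing (2) by $n$ now shows $(Jx)_b\le\lambda$ for all $b$. Since $I\subseteq I_1$, every $d\in\mathcal N$ is among the directions considered above. Thus $x$ is critical.

*Step 2: reaching a fixed point of $\mathcal C$.* The vectors $y=u/L\in\mathcal C$ are bounded, so we may assume $y\to y^*$. For $a\in I$ we have $(Jk)_a=n\lambda+L(Jy)_a$. Also, $\log k_a$ is $L+O(\log\log n)$ on $I_0$ and $O(\log\log n)$ on $I\setminus I_0$. So (4) says that $\nabla G(y)$ is constant on $I$ up to $O(\log\log n/L)$.

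Let $\mathcal P'$ be the polyhedron of the points of $\mathcal C$ supported in $I$ at which $\nabla G$ is constant on $I$. It contains $y^*$, and $G$ is constant on it. By Hoffman's bound, some $\hat y\in\mathcal P'$ is within $O(\log\log n/L)$ of $y$. As $\nabla G(\hat y)\cdot(y-\hat y)=0$, the function $G$ varies by $O((\log\log n/L)^2)=o(1/L)$ between $y$ and $\hat y$.

Follow the segments from $y$ to $\hat y$ and from $\hat y$ to $y^*$. By Step 1 and Lemma 4, $k$ is joined with loss $O(\log n)$ to a rounding of $nx+Ly^*$. In the same way, $k'$ yields $x'$ and $y^{*\prime}$.

*Step 3: the plateau around $y^*$.* Let $\mathcal K$ be the component of $y^*$ in $\{y\in\mathcal C:G(y)\ge G(y^*)\}$. By Lemma 4, any fixed curve in $\mathcal K$ starting at $y^*$ can be followed with loss $O(L)$. So $(*)$ implies that $G=G(y^*)$ on $\mathcal K$. It also implies that $x\ne x'$ or $y^{*\prime}\notin\mathcal K$.

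We claim that $\mathcal K_0=\mathcal K\cap\mathcal N^\perp$ is compact. At a point $y\in\mathcal K$, no feasible direction increases $G$, so
$$\partial_bG(y)\le\partial_aG(y)\qquad(a\in I',\ b\in I_1)\tag{5}$$
for $I'=I_0\cup\operatorname{supp}y$. For each fixed $I'$ with $I_0\subseteq I'\subseteq I_1$, the points of $\mathcal C$ supported in $I'$ that satisfy (5) form a polyhedron on which $G$ is constant. Therefore $\mathcal K$ is a finite union of such polyhedra.

Let $y+td$, $t\ge0$, be a ray in one of them. Then $d\in\mathcal C$ is supported in $I'$ and $Jd$ is constant on $I'$. Hence
$$0=\nabla G(y)\cdot d=y^TJd+\mu(d)=\mu(d),$$
so $d$ is supported in $I_0$. The whole line $y+\mathbb Rd$ then lies in $\mathcal C$. Since $G$ is constant on it, it lies in $\mathcal K$. Condition (5) for $a\in I_0$ can hold along a whole line only if $Jd$ is constant on $I_1$. Thus $d\in\mathcal N$. It follows that the projection of $\mathcal K$ to $\mathcal N^\perp$ is compact. This projection is $\mathcal K_0$, because $\mathcal K+\mathcal N=\mathcal K$.

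*Step 4: proof of (a).* The objects just constructed do not depend on $n$. From now on, $n$ is any large integer.

Every count vector supported in $I_1$ is uniquely of the form $nx+d+Ly$ with $d\in\mathcal N$ and $y\in\mathcal C\cap\mathcal N^\perp$. The compact set $\mathcal K_0$ has positive distance from the other components of $\{G\ge G(y^*)\}$. So for every small $\eta>0$ there is $\delta>0$ such that $G(y)\le G(y^*)-\delta$ whenever $\eta\le\operatorname{dist}(y,\mathcal K_0)\le2\eta$.

Let $V$ consist of the count vectors supported in $I_1$ with $|d|\le\varepsilon n$ and $\operatorname{dist}(y,\mathcal K_0)\le\eta$. Let $v,v'$ be roundings of $nx+Ly^*$ and $nx'+Ly^{*\prime}$. For small $\varepsilon$ and $\eta$, Step 3 gives $v\in V$ and $v'\notin V$. By Lemma 4, $F\le F(v)+O(L^2)$ on $V$. An $r$-path can leave $V$ in three ways.

- A type $b\notin I_1$ appears. On $V$, the gradient of $Q$ is $n\lambda+O(L)$ on $I_1$ and, for small $\varepsilon$, at most $n\lambda-\Omega(n)$ elsewhere. So $F$ drops by $\Omega(n)$, by (2).
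- The norm $|d|$ exceeds $\varepsilon n$. Then $F\le F(v)-\Omega(n)$, by Lemma 4.
- The distance of $y$ from $\mathcal K_0$ enters $[\eta,2\eta]$. Then $F\le F(v)-\delta L^2+O(L)$.

Thus every $r$-path from $v$ to $v'$ falls $\Omega(L^2)$ below $F(v)$. By symmetry, it also falls $\Omega(L^2)$ below $F(v')$. This proves (a).

*Step 5: proof of (b).* In this case, $(*)$ applies to all paths with loss $O(L^2)$. By Lemma 4, every fixed segment in $\mathcal C$ can be followed with such a loss. Hence $x\ne x'$, and $G\le G(y^*)$ on all of $\mathcal C$.

As $\mathcal C$ is a cone, we get $Q\le0$ on $\mathcal C$. Moreover, $Q(d)=0$ with $d\in\mathcal C$ implies $\mu(d)=0$, so that $\pm d\in\mathcal C$. Then $Q(y+td)\le0$ for all $y\in\mathcal C$ and all real $t$, which gives $y^TJd=0$. Taking $y=e_b-e_a$ with $a\in I_0$ and $b\in I_1$ shows $d\in\mathcal N$.

For $p\in\Delta$ near $x$, put $\sigma=\sum_{b\notin I_1}p_b$. Fix $a\in I_0$ and write $p-x=y+\sum_{b\notin I_1}p_b(e_b-e_a)$ with $y\in\mathcal C$. Then, for a constant $\gamma>0$,
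$$Q(p)-Q(x)\le-\gamma\sigma+Q(y)+O(\sigma|p-x|).$$
So $Q(p)\le Q(x)$ near $x$. Equality requires $p-x\in\mathcal N$, and then $H(p)<H(x)$ unless $p=x$.

Choose a small $\varepsilon<|x-x'|/3$. By compactness, there is $\delta>0$ such that each $p\in\Delta$ with $\varepsilon\le|p-x|\le2\varepsilon$ has $Q(p)\le Q(x)-\delta$ or $H(p)\le H(x)-\delta$. By (1), on the corresponding shell of count vectors,
$$F\le n^2Q(x)+nH(x)-\Omega(n).$$
A rounding of $nx$ has $F=n^2Q(x)+nH(x)+O(L)$, and every $r$-path from it to a rounding of $nx'$ meets the shell. The same argument applies at $x'$. This proves (b). □

### 4.3 The Four Cases

*Proof of Theorem 1.* If $c>0$, then $D_r=cn^2+O(n)$ by (3). Otherwise $D=O(n)$, and Lemma 5 leaves three possibilities: $D_r=\Theta(n)$ for all $r$, or $D_r=\Theta(\log^2n)$ for all $r$, or $D=O(\log n)$. Lemma 3 turns these into the stated mixing times.

Example 1 realizes the polynomial case. For the others, take pairwise disjoint concepts $Z,A,B$. Introduce $u$ roles for each of the domain–range pairs $(Z,Z)$, $(Z,A)$, $(A,Z)$, $(Z,B)$, $(B,Z)$, and $v$ roles for each of $(A,A)$, $(B,B)$. Let $o,z,a,b$ count the individuals of the types $\emptyset,\{Z\},\{A\},\{B\}$. The number of role atoms that may be true is
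$$E=u(n-o)^2-(u-v)(a^2+b^2)-2uab,$$
and $F=E\log2+\log\binom n{o,z,a,b}$. The last term is at most $(o+a+b)\log n$. Every path from $a>b$ to $a<b$ passes through the *wall* $|a-b|\le1$.

*Case $(u,v)=(0,1)$.* Here $E=a^2+b^2$. It equals $n^2$ at $a=n$ and at $b=n$, and is at most $n^2/2+1$ on the wall. So $c>0$.

*Case $(u,v)=(1,1)$.* Here $E=(n-o)^2-2ab$. Moves to $Z$ never decrease $E$, so $c=0$. On the wall, $F\le n^2\log2+O(\log^2n)$. An even split between $Z$ and $A$, or between $Z$ and $B$, has $F\ge(n^2+n)\log2-O(\log n)$. So $D=\Theta(n)$.

*Case $(u,v)=(2,1)$.* Here $E=2(n-o)^2-a^2-b^2-4ab$. Put $l=\log_2n$ and $s=a+b$. On the wall,
$$F/\log2\le2n^2+sl-\tfrac32s^2+\tfrac12\le2n^2+l^2/6+\tfrac12 .$$
At $a=\lfloor l/2\rfloor$, $b=o=0$, and at its mirror image, $F/\log2=2n^2+(1/4-o(1))\,l^2$. Hence $D=\Omega(\log^2n)$.

Conversely, a move from $\emptyset$ to $Z$ always increases $F$, and so does a move from $A$ or $B$ to $Z$ while $s>l$. Each of the at most $l$ remaining moves to $Z$ loses at most $\log n$. So every vector reaches $z=n$ with loss $O(\log^2n)$, and $D=\Theta(\log^2n)$. □

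## 5 Gibbs Sampling of Atoms

For a role $R$, let $dom(R)$ and $ran(R)$ be the sets of concept names that an atom $R(i,j)$ with $i\ne j$ forces on $i$ and on $j$, through inclusions and domain and range restrictions. The role is *satisfiable* if both sets are types. Other roles are empty in every model.

**Definition 4.** *Let $U$ be the union of $dom(R)$ and $ran(R)$ over all satisfiable roles. A* conflict *is an axiom $A\sqsubseteq\neg B$ of $\mathcal T_{det}$ with $A,B\in U$.*

*Example 2.* A role *teaches* with domain *Person* and range *Course*, together with $Person\sqsubseteq\neg Course$, already has a conflict.

**Theorem 2.** *Let $\mathcal T_{det}$ be in $\mathcal{ALH}^-$, let $\mathcal T_w$ be empty, and let $\mathcal A_w$ be bounded.*

*(a) If there is no conflict, then $t_{at}=O(\log n)$.*

*(b) If there is a conflict, then $t_{at}=e^{\Theta(n)}$ for $c=0$, and $t_{at}=e^{cn^2+O(n)}$ for $c>0$. Moreover, there are an atom and two initial models such that, with probability $1-o(1)$, the two runs estimate the probability of the atom as $1$ and as $0$ for $e^{\Omega(n)}$ sweeps.*

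*Proof.* An unblocked atom becomes true with a probability $p$ that depends only on the atom and lies in $[\theta,1-\theta]$, for a constant $\theta>0$. For each atom and sweep, draw an independent uniform *coin* $\xi\in[0,1]$. If the atom is unblocked, make it true exactly when $\xi<p$. Call the coin *up* if $\xi<\theta$ and *down* if $\xi>1-\theta$. Let $\nu$ be the number of concept and role names.

(a) Call $j$ *steady at $t$* if, in sweeps $t-3\nu,\dots,t$, its concept atoms in $U$ have up coins and its other concept atoms have down coins. No true role atom and no concept in $U$ forces a concept outside $U$. So the first $\nu$ of these sweeps remove all concepts outside $U$, the most specific first. Since there is no conflict, the next $\nu$ sweeps add all of $U$. Thus $j$ has type $U$ throughout sweeps $t-\nu,\dots,t$.

Say that $j\ne i$ *guards $i$ at $t$* if $j$ is steady at $t$ and all role atoms between $i$ and $j$ have up coins in sweeps $t-\nu,\dots,t$. Suppose that $j$ guards $i$ at $t$, and that $i$ has all concepts of $U$ throughout sweeps $t-\nu,\dots,t-1$. Then all satisfiable roles hold between $i$ and $j$, in both directions, throughout sweep $t$. So $i$ keeps $U$ during that sweep.

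For fixed $i$ and $t$, the guarding events are independent over $j$, with probabilities bounded away from $0$. Let $t_0=\lceil K\log n\rceil$ for a large constant $K$. With probability $1-o(1)$, every individual is steady at some $t\le t_0$ and has a guard at every $t$ with $3\nu<t\le2t_0$. Then, whatever the initial model, all individuals have all of $U$ throughout sweeps $t_0,\dots,2t_0$.

Divide the remaining atoms into groups: the concept atoms outside $U$ of one individual, and the role atoms of one ordered pair. During these sweeps, whether an atom is blocked depends only on its group. With probability $1-o(1)$, each of the $O(n^2)$ groups has only down coins in some $\nu$ consecutive sweeps of this period. The group is then entirely false, and from then on its state does not depend on the initial model. Hence, with probability $1-o(1)$, all runs agree after $2t_0$ sweeps, including a run started from $\pi$.

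(b) Let $A\sqsubseteq\neg B$ be a conflict, with $A\in dom(R)\cup ran(R)$ for a satisfiable $R$. Split the individuals into halves $\Gamma_1,\Gamma_2$ of types $dom(R)$ and $ran(R)$, such that $A(1)$ holds. Start with $R$ and its superroles true exactly on $\Gamma_1\times\Gamma_2$, and all other roles empty.

Call $(i,j)\in\Gamma_1\times\Gamma_2$ *firm at $t$* if all its role atoms have up coins in sweeps $\max(1,t-\nu),\dots,t$. If no individual has lost an initial concept before sweep $t$, then $R$ holds on every firm pair throughout sweep $t$. This blocks the initial concepts of both members.

For each $t$, the probability that some individual belongs to no firm pair is $e^{-\Omega(n)}$. So, with probability $1-o(1)$, $A(1)$ stays true for $e^{\Omega(n)}$ sweeps. From another initial model the same holds for $B(1)$, and then $A(1)$ stays false. Hence $t_{at}\ge e^{\Omega(n)}$. Lemma 3(c) gives the remaining bounds. □

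Both cases of (b) occur, by Example 1 and the case $(u,v)=(0,1)$ above. The proof of (a) also shows that, without a conflict, all individuals have all concepts of $U$ with $\pi$-probability $1-o(1)$. In the setting of Theorem 2, the algorithm is therefore fast only when the domain and range restrictions of satisfiable roles exclude nobody in a typical model.

## 6 Gibbs Sampling with Functional Roles

Erasing an atom never violates functionality, so the regularity proof of [1] extends to deterministic functional roles. The classifications do not.

**Theorem 3.** *For every rational $\alpha\in(0,1)$, there is an unweighted TBox in $\mathcal{ALH}^-$ with functional roles for which $t_{at}$ and $t_{ind}$ are $e^{\Theta(n^\alpha)}$. For each fixed $r$, every $r$-local sampler needs $e^{\Omega(n^\alpha)}$ steps on it.*

*Proof.* Write $\alpha=(b-1)/(a-1)$ with integers $b\ge2$ and $a\ge b+2$. Take the axiom $A\sqsubseteq\neg B$, functional roles $R_1,\dots,R_a$ with domain and range $A$, and functional roles $S_1,\dots,S_b$ with domain $B$.

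If $A$ has $k$ members, each of them has $a$ *pointers* with $k+1$ possible values, one of which is "none". Every other individual has $\beta=1+(n+1)^b$ possible states. So there are $W(k)=\binom nk(k+1)^{ak}\beta^{n-k}$ such models, and
$$W(k+1)/W(k)=\Theta\big((n-k)(k+1)^{a-1}/n^b\big).$$
This ratio is $\Theta\big(((k+1)/n^\alpha)^{a-1}\big)$ for $k\le n/2$, and $\Omega(n)$ for $n/2<k<n$.

For the lower bound, choose $\varepsilon>0$ such that the ratio is at most $1/e$ for $k\le2\varepsilon n^\alpha$, and put $k_0=\lfloor\varepsilon n^\alpha\rfloor$. At most $2re^{r-k_0}W(0)$ models have $|k-k_0|<r$, and $W(n)\ge W(0)$. Apply Lemma 1 to $\{k<k_0\}$ and $\{k>k_0\}$.

For the upper bound, choose an integer $M=O(n^\alpha)$ such that the ratio is always at least $\min(1,(k+1)/M)^{a-1}$. Then
$$W(k)/W(k')\le(M^M/M!)^{a-1}=e^{O(n^\alpha)}\qquad(k\le k').\tag{6}$$

A uniform model with $k$ members of $A$ can be turned into a uniform model with $k+1$ members by single flips, as follows. Choose $i$ outside $A$ uniformly, erase its outgoing role atoms and $B(i)$, and set $A(i)$. Give $i$ uniform pointers. Then redirect each old pointer to $i$ with probability $1/(k+2)$, using two steps per pointer.

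Pad this procedure to a fixed schedule. At any moment, condition on $i$ and the old extension of $A$. The states of the other non-members and the old pointers are then independent. The former are uniform. Each old pointer, except the one being changed, takes any value with probability at most $1/(k+1)$. Hence each model occurs at that moment with probability at most $n\beta(k+1)/W(k)$.

Start from $\pi$ and repeat the procedure until $k=n$. By (6), every model on the way has law at most $e^{O(n^\alpha)}\pi$. Do this twice independently, and join the two ends by overwriting the pointers one at a time. Each model in this last part has probability at most $(n+1)/W(n)$, so the same bound holds. Lemma 2 now applies to both samplers. □

## 7 Conclusion

We have determined how far the convergence result for $\mathcal{ALH}^-$ can be turned into a bound on the running time. With bounded concept assertions as the only weights, a syntactic test separates logarithmically many sweeps from exponentially many, whether or not blocked atoms are skipped. With pairwise weighted axioms and no assertions, resampling individuals has exactly four speeds, and no local sampler reaches a faster class. The obstacle here is locality, since (1) yields the marginals of concept atoms as sums of polynomially many terms. Our lower bounds do not cover non-local methods such as MC-SAT [2].

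Two questions remain open. For the atom sampler with weighted axioms, Lemma 3 determines the mixing time only up to a factor $e^{O(n)}$. For functional roles, we have exhibited infinitely many speeds but have not classified all of them.
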